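# Multi-period precedence constrained knapsack problem: A short proof of the LP decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the LP relaxation of the multi-period precedence constrained knapsack problem with one capacity constraint per period, nonnegative weights and discounted profits. Moreno, Espinoza and Goycoolea showed that it is solved by putting together suitably chosen optimal solutions of single-period problems. We prove this with one exchange step, which uses no multipliers, duality or integrality: it is enough to choose, in each period, the optimal solution nearest to the all-ones vector. We then deduce that their Critical Multiplier Algorithm is correct.

*Keywords:* Precedence Constrained Knapsack Problem, Open-pit Mining, Linear Programming

## 1 Introduction

In the Multi-period Precedence-Constrained Knapsack Problem (MPPCKP), items are packed over several periods. Each period has its own capacity, and no item may be packed earlier than its predecessors. The main application is open-pit mining, where the items are blocks of rock. Moreno, Espinoza and Goycoolea [7, Theorem 3.2] showed that the LP relaxation splits into one problem per period. Their *Critical Multiplier Algorithm* solves each of these by combining two maximum closures [7, Theorem 3.1]. The method is developed further in [3], and its nested closures go back to Lerchs and Grossmann [6]. Other algorithms are known for a single period (see [2]) and for general side constraints (see [1,8]).

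The proof sketched in [7] starts from a Lagrangian relaxation. It invokes total unimodularity and the monotonicity of parametric closures, and builds a dual solution to certify each single-period solution. Only then does it link the periods. We link the periods directly, by one lemma that compares two capacities, and the decomposition follows at once (Section 2). Multipliers enter only when we turn to the algorithm, whose nested closures come from the same lemma (Section 3). No result of the cited papers is assumed.

Replacing two optimal solutions by an ordered pair with the same sum is an idea from the theory of normal demand; see Quah [9] and the parallelogram order of Dziewulski and Quah [4]. Breaking ties by Euclidean distance is also standard. Our contribution is a choice of the pair that gives both kinds of constraints between consecutive periods at the same time.

Formally, let $\mathcal V$ be a finite set of items, and let an arc $(u,v)\in\mathcal A$ mean that $u$ is a predecessor of $v$. We are given weights $q\in\mathbb R_+^{\mathcal V}$, profits $p\in\mathbb R^{\mathcal V}$ and capacities $c_1,\dots,c_T\ge0$. Packing $v$ in period $t$ earns $\delta_tp_v$, where

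$$\delta_1\ge\dots\ge\delta_T\ge\delta_{T+1}:=0 .$$

This includes the net present value model of [7], in which $\delta_t=(1+r)^{-t}$ for a discount rate $r\ge0$. Put

$$P=\{x\in[0,1]^{\mathcal V}: x_v\le x_u\ \ \forall (u,v)\in\mathcal A\}.$$

The polytope $P$ is closed under the coordinatewise minimum $x\wedge y$ and maximum $x\vee y$. Figure 1 shows the relaxation, in which $x^t_v$ is the fraction of $v$ packed by the end of period $t$, and $x^0=0$.

$$
\begin{aligned}
LP:\quad \max\ &\sum_{t=1}^T\delta_t\,p(x^t-x^{t-1})\\
\text{s.t.}\ \ &q(x^t-x^{t-1})\le c_t &&\forall t=1,\dots,T\\
&x^{t-1}\le x^t &&\forall t=1,\dots,T\\
&x^t\in P &&\forall t=1,\dots,T
\end{aligned}
$$

Fig. 1. The LP relaxation of MPPCKP

## 2 Decomposing the LP-Relaxation of MPPCKP

In this section we prove the decomposition theorem. We first compare the single-period problems for two capacities, and then apply the comparison to consecutive periods.

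### 2.1 The case of two capacities

For $\kappa\ge0$, the single-period problem and its value are

$$CP(\kappa):\qquad f(\kappa)=\max\{px:\ x\in P,\ qx\le\kappa\}.$$

Its optimal solutions form a nonempty compact convex set. Hence exactly one of them is nearest to the all-ones vector $\mathbf 1$ in the Euclidean norm. We call it $z(\kappa)$.

**Lemma 2.1** *If $0\le a\le b$, then $z(a)\le z(b)$ and $q\,(z(b)-z(a))\le b-a$.*

**Proof.** Let $x=z(a)$ and $y=z(b)$. Put $m=(x+y)/2$ and $d=|y-x|/2$, with the absolute value taken coordinatewise. Let $s$ be the largest number in $[0,1]$ with $2s\,qd\le b-a$, and define

$$x'=m-sd,\qquad y'=m+sd .$$

By construction $x'\le y'$ and $q(y'-x')\le b-a$, so it suffices to show that $x'=x$ and $y'=y$.

Both new points lie on the segment from $m-d=x\wedge y$ to $m+d=x\vee y$, and therefore in $P$. If $s=1$, then $qx'\le qx\le a$. If $s<1$, then $qx'=qm-(b-a)/2\le a$, because $qm\le(a+b)/2$. In both cases $qy'\le qx'+b-a\le b$. Thus $x'$ is feasible for $CP(a)$ and $y'$ is feasible for $CP(b)$. Since $px'+py'=px+py$, both are optimal.

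By the parallelogram law,

$$\|\mathbf 1-x'\|^2+\|\mathbf 1-y'\|^2=2\|\mathbf 1-m\|^2+2s^2\|d\|^2\le 2\|\mathbf 1-m\|^2+2\|d\|^2=\|\mathbf 1-x\|^2+\|\mathbf 1-y\|^2 .$$

As $x$ and $y$ are the unique optimal solutions nearest to $\mathbf 1$, this forces $x'=x$ and $y'=y$. □

### 2.2 Passing to $T$ time periods

Let $U_t=c_1+\dots+c_t$ and $\gamma_t=\delta_t-\delta_{t+1}\ge0$. Following [7], let $MP$ be the problem obtained from $LP$ by replacing the capacity constraints with their partial sums $qx^t\le U_t$. Every feasible solution of $LP$ is feasible for $MP$.

**Theorem 2.2** *For $t=1,\dots,T$ let $\bar x^t$ be any optimal solution of $CP(U_t)$, and put $\bar x=(\bar x^1,\dots,\bar x^T)$.*

(i) *Both $LP$ and $MP$ have optimal value $\sum_t\gamma_t\,p\bar x^t$, and $\bar x$ is optimal for either problem whenever it is feasible for it.*

(ii) *If $\bar x^t=z(U_t)$ for all $t$, in particular if there are no ties, then $\bar x$ is feasible and optimal for both problems.*

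**Proof.** If $x$ is feasible for $MP$, then each $x^t$ is feasible for $CP(U_t)$. Summation by parts, as in [7], gives

$$\sum_{t=1}^T\delta_t\,p(x^t-x^{t-1})=\sum_{t=1}^T\gamma_t\,px^t\le\sum_{t=1}^T\gamma_t f(U_t).$$

The right-hand side is the objective value of $\bar x$, however the $\bar x^t$ are chosen. It remains to see that $(z(U_1),\dots,z(U_T))$ is feasible for $LP$. The constraints for $t=1$ are those of $CP(U_1)$. For $t\ge2$ they hold by Lemma 2.1 with $a=U_{t-1}$ and $b=U_t$. □

Theorem 3.2 of [7] is printed without a rule for ties, but some rule is necessary. Take three items with no precedences, $p=q=\mathbf 1$ and $c_1=c_2=1$. Then $(1,0,0)$ and $(0,1,1)$ are optimal for $CP(1)$ and $CP(2)$, yet they violate $x^1\le x^2$. The algorithm of [7] makes its own choice among the optimal solutions, and we show next that this choice is valid too.

## 3 Computing optimal solutions: Critical Multipliers

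In this section we show that the algorithm of [7] interpolates $z$ linearly between finitely many capacities, and that this loses no profit. For $\lambda\ge0$ consider

$$UP(\lambda):\qquad \max\{(p-\lambda q)x:\ x\in P\},$$

and let $x(\lambda)$ be an optimal solution with the largest coordinate sum. It has two classical properties.

First, it is the greatest optimal solution (cf. Topkis [10]). If $y$ is optimal, then $x(\lambda)\wedge y$ and $x(\lambda)\vee y$ lie in $P$ and add up to $x(\lambda)+y$. So both are optimal, and the choice of $x(\lambda)$ gives $y\le x(\lambda)$.

Second, it is a 0/1 vector. Otherwise, shifting all its fractional coordinates by $+\varepsilon$, or all by $-\varepsilon$, would give two points of $P$ for small $\varepsilon>0$. Both would be optimal, and one would have a larger sum.

Hence the weights $qx(\lambda)$, $\lambda\ge0$, take finitely many values $w_0<\dots<w_k$. Let $y^i$ be a vector $x(\lambda)$ of weight $w_i$. The proof below shows that this vector is unique and that $w_0=0$. Define

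$$
\hat z(\kappa)=
\begin{cases}
\dfrac{w_i-\kappa}{w_i-w_{i-1}}\,y^{i-1}+\dfrac{\kappa-w_{i-1}}{w_i-w_{i-1}}\,y^{i} & \text{if } w_{i-1}\le\kappa\le w_i,\\[2ex]
y^k & \text{if }\kappa\ge w_k .
\end{cases}
\tag{1}
$$

**Theorem 3.1** *For every $\kappa\ge0$, the vector $\hat z(\kappa)$ is optimal for $CP(\kappa)$. Moreover, $(\hat z(U_1),\dots,\hat z(U_T))$ is optimal for both $LP$ and $MP$.*

**Proof.** Fix $\lambda\ge0$ and let $w=qx(\lambda)$. For every $\kappa\ge0$ we have the usual Lagrangian bound (cf. Everett [5])

$$f(\kappa)-\lambda\kappa\ \le\ (p-\lambda q)z(\kappa)\ \le\ (p-\lambda q)x(\lambda)\ \le\ f(w)-\lambda w. \tag{2}$$

At $\kappa=w$ equality holds throughout, so $x(\lambda)$ solves $CP(w)$ and $z(w)$ solves $UP(\lambda)$. Then $z(w)\le x(\lambda)\le\mathbf 1$, and the definition of $z(w)$ gives $x(\lambda)=z(w)$. Thus $y^i=z(w_i)$, and $y^0\le\dots\le y^k$ by Lemma 2.1.

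The graph of $f$ follows the upper boundary of the convex polygon $\{(qx,px):x\in P\}$ up to a highest point, and is horizontal afterwards. So $f$ is concave, nondecreasing and piecewise linear. Each breakpoint is the only maximizer of $f(\kappa)-\lambda\kappa$ when $\lambda$ lies strictly between the two adjacent slopes. The same holds for $0$ when $\lambda$ is large. By (2), all these points are among the $w_i$. Hence $f$ is affine on each $[w_{i-1},w_i]$ and constant from $w_k$ on.

It follows that $\hat z(\kappa)\in P$ has profit $f(\kappa)$ and weight $\min\{\kappa,w_k\}$, so it solves $CP(\kappa)$. Also $\hat z$ is nondecreasing, and its weight grows no faster than $\kappa$. Therefore $(\hat z(U_1),\dots,\hat z(U_T))$ is feasible for $LP$, and Theorem 2.2(i) applies. □

Finally, we match this with the notation of [7]. There a multiplier $\lambda$, which we take to be nonnegative, is *critical* if $x(\lambda+\varepsilon)\le x(\lambda)$ and $x(\lambda+\varepsilon)\neq x(\lambda)$ for all $\varepsilon>0$. For $\mu<\lambda$, write (2) for $\lambda$ at $\kappa=qx(\mu)$ and for $\mu$ at $\kappa=qx(\lambda)$. Adding the two gives $qx(\lambda)\le qx(\mu)$, and so $x(\lambda)\le x(\mu)$.

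Now let $y^i=x(\mu)$ with $i\ge1$. The multipliers for which $y^i$ is optimal form a closed set, which is bounded because $0\in P$ and $w_i>0$. Its largest element $\lambda$ satisfies $y^i\le x(\lambda)\le x(\mu)=y^i$, and so is critical. Thus $y^1,\dots,y^k$ are exactly the solutions at critical multipliers, and for $w_1\le\kappa\le w_k$ formula (1) is that of [7, Theorem 3.1]. Formula (1) also covers $\kappa<w_1$ and $\kappa>w_k$, where one of the two bracketing multipliers does not exist. Theorem 3.1 therefore proves Algorithm 1 correct for all nonnegative capacities.

**Algorithm 1.** CRITICAL MULTIPLIER ALGORITHM (after [7])

(i) Find the vectors $x(\lambda)$ at the critical multipliers, together with $y^0$, which equals $x(\lambda)$ for all large $\lambda$. Sort them by weight.

(ii) For each period $t$, evaluate $\bar x^t=\hat z(U_t)$ by (1).

(iii) Return $(\bar x^1,\dots,\bar x^T)$, an optimal solution of $LP$ with value $\sum_t\gamma_t\,p\bar x^t$.
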